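# Optimal Deliberation in Random Aggregative Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which outcomes deliberation can produce in a latent aggregative game with $n\to\infty$ players and Gaussian influences. The result holds for any number of actions and any correlation $\rho$ between reciprocal influences. An outcome is the joint empirical law of types, strategies and payoff vectors. It can be reached in $o(n)$ rounds if and only if it has a martingale representation that satisfies three moment conditions. Necessity holds for adaptive aggregators with unlimited computing power. Sufficiency uses an uncoupled rule whose number of rounds does not depend on $n$. The least achievable regret is therefore the value of a stochastic control problem. For two actions we obtain Parisi formulas for the best welfare at every $\rho>-1$ and for the least regret at $\rho=0$. We also show that when $|\rho|<1$, no such dynamics reaches a Nash equilibrium in which a positive fraction of the players mix.

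## 1 Introduction

Strategic prediction treats a collective decision, such as a vote in a legislature, as the end point of a negotiation. In the latent aggregative games (LAGs) of Garg and Jaakkola [1], a context fixes the private types of the players. They then respond for $k$ rounds to weighted aggregates of each other's strategies, and the last profile is read as a near equilibrium. However, it is not known which profiles such rounds can produce, or how close to equilibrium the best of them is. Nor is it known whether an *active* aggregator, which supplies forecasts, achieves more than a *passive* one.

Earlier work studies convergence in particular games or under particular rules. The guarantees in [1] concern local stability of derivative action rules adapted from [2]. Memoryless uncoupled dynamics can fail to converge [3], whereas higher-order dynamics tuned to the game can locally stabilize mixed equilibria [4]. In large random games, the methods of statistical physics show that specific reinforcement rules become chaotic or stall [5, 6, 7]. Sufficient conditions are known for Q-learning to converge on random graphs [8]. Garnier-Brun, Benzaquen and Bouchaud [6] argue that players in Gaussian games must settle for less than the optimal payoff. None of these works gives the performance of the best possible rule.

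We find it for Gaussian LAGs by describing the whole set of reachable outcomes. A central aggregator that knows every type and makes $o(n)$ adaptive queries cannot leave this set. Players who see only their own types and aggregates can approach each of its points in a number of rounds independent of $n$. This determines the optimal regret, the optimal welfare and the optimum of every other continuous statistic of play.

The main novelty is a converse that places no regularity condition on the dynamics. Existing optimality results for related random problems assume a bounded number of coordinatewise steps [9], or Lipschitz dependence on the disorder [10, 11]. Lower bounds for unrestricted matrix-vector queries are known for problems of linear algebra [12, 13]. We start from Bolthausen's conditioning method [14], extended to correlated pairs of weights in [15]. Our rules build on incremental message passing [16, 17], and our duality argument follows that of [17]. Sets of laws attainable by message passing were described through stochastic control in [18]. Huang, Sellke and Sun have announced a related description for Lipschitz algorithms in perceptron models.

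Finally, we apply the characterization to mixed equilibria. These are known not to attract regularized no-regret learning [19]. For Gaussian games that are neither zero-sum nor potential games, we show that extensive mixing is out of reach for every rule.

## 2 Basic deliberation model

In a LAG with action set $A$, player $i\in[n]$ has a type $z_i\in\mathbb R^A$, plays $\sigma_i\in\Delta(A)$, and receives
$$U_i=\sigma_i^\top\Big(\sum_{j\ne i}w_{ij}\sigma_j-z_i\Big)+\tau\,\mathrm{Ent}(\sigma_i),\qquad \tau\ge0 .$$
Let $m_i$ be $\sigma_i$ minus the uniform distribution. It lies in the space of vectors with sum zero, which we identify with $\mathbb R^r$, $r=|A|-1$. Let $\theta_i$ be the projection of $-z_i$ on this space. Up to a term that no strategy affects,
$$U_i=m_i\cdot h_i-\Psi(m_i),\qquad h_i=\theta_i+\sum_{j\neq i}w_{ij}m_j,\qquad m_i\in K. \tag{1}$$
Here $K$ is the centered simplex and $\Psi=-\tau\,\mathrm{Ent}$. More generally, we allow any compact convex $K\subset\mathbb R^r$ with $0$ in its interior, and any continuous $\Psi$. A LAG with two actions takes the form (1) with $K=[-1,1]$ once its payoffs are doubled.

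The types are deterministic and have bounded empirical second moment. Their empirical law converges weakly to some $\mu$. The matrix $W=(w_{ij})$ has zero diagonal. The pairs $(w_{ij},w_{ji})$, $i<j$, are independent and centered Gaussian, with
$$\mathbb E w_{ij}^2=\mathbb E w_{ji}^2=1/n,\qquad \mathbb E w_{ij}w_{ji}=\rho/n,\qquad \rho\in[-1,1].$$
The interactions are zero-sum at $\rho=-1$, and the game has a potential at $\rho=1$.

**Dynamics.** An *active protocol* knows all the types and may randomize. It chooses vectors $v\in\mathbb R^n$ adaptively, observes each $Wv$ exactly, and then outputs a profile $m\in K^n$. It has no other access to $W$, and its computation is unrestricted. One round of any of the discrete dynamics in [1], with either aggregator, costs at most $|A|$ such queries.

A *passive rule* is a finite list of maps that is the same for all players and all $n$. In each round a player chooses a strategy from its own type, a private random seed, and the aggregates that it has received. The output is the last profile.

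**Outcomes.** The *outcome* of $m$ is $\nu_m=\frac1n\sum_i\delta_{(\theta_i,m_i,h_i)}$. We compare laws in the bounded Lipschitz distance $d_{BL}$. Put $\Psi^*(h)=\max_{m\in K}\{m\cdot h-\Psi(m)\}$. For $(\theta,M,H)\sim\nu$ define
$$\mathrm{Wel}(\nu)=\mathbb E[M\cdot H-\Psi(M)],\qquad \mathrm{Reg}(\nu)=\mathbb E\Psi^*(H)-\mathrm{Wel}(\nu).$$
The regret $\mathrm{Reg}(\nu_m)$ is the average gain from a best unilateral deviation. It vanishes exactly at the Nash equilibria.

## 3 General game dynamics and reachable outcomes

We first describe the limiting objects. Take a filtration $(\mathcal G_t)_{t\in[0,1]}$ that satisfies the usual conditions. A *Gaussian driver* is a continuous, adapted, centered Gaussian process $G$ such that $G_0=0$ and the increments after time $t$ are independent of $\mathcal G_t$.

**Definition.** A law is *admissible* if it is the law of
$$(\theta,\;M,\;\theta+B_1+\rho R),$$
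where $\theta\sim\mu$ is $\mathcal G_0$-measurable, $G=(B,X)$ is a Gaussian driver in $\mathbb R^r\times\mathbb R^r$, and $N=(M,R)\in K\times\mathbb R^r$ is square integrable. These must satisfy, for all $t$,
$$\mathbb E\,\mathrm{Cov}(N\mid\mathcal G_t)\preceq \mathrm{Cov}(G_1-G_t), \tag{2}$$
$$\mathbb E NN^\top\preceq\mathrm{Cov}(G_1),\qquad \mathbb E|M|^2=\mathbb E|B_1|^2, \tag{3}$$
$$\mathbb E\big[(M-X_1)G_t^\top\big]=0. \tag{4}$$
We write $\mathcal O$ for the set of admissible laws.

The process $B$ is the fresh part of a typical player's aggregate. The variable $R$ is the echo of that player's own moves through reciprocal links. By (4), $X_1$ is the part of the final strategy that is linear in the driver. Condition (2) expresses causality. Whatever is still undecided about the strategies must return later as at least as much fresh noise in the aggregates.

**Theorem 1 (Reachable outcomes).** *Let $\rho\in[-1,1]$. The set $\mathcal O$ is compact, and the following hold for every $\varepsilon>0$.*

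*(a) There is $\delta>0$ such that, for all large $n$, every active protocol with at most $\delta n$ queries satisfies*
$$\mathbb P\big(d_{BL}(\nu_m,\mathcal O)>\varepsilon\big)\le e^{-\delta n}.$$

*(b) For every $\nu\in\mathcal O$ there is a passive rule with $\mathbb P(d_{BL}(\nu_m,\nu)\le\varepsilon)\to1$.*

The theorem has three consequences for strategic prediction. First, the best limiting regret and welfare are
$$\mathrm{Reg}^*=\min_{\nu\in\mathcal O}\mathrm{Reg}(\nu),\qquad \mathrm{Wel}^*=\max_{\nu\in\mathcal O}\mathrm{Wel}(\nu). \tag{5}$$
Indeed, $\|W\|_{op}\le3$ except with exponentially small probability. Outcomes therefore have bounded second moments, and both functionals are continuous on such laws.

Second, active aggregation, central coordination and $o(n)$ rounds together achieve no more than passive rules do. This remains true if the passive aggregator sees only sampled actions. Our rules are Lipschitz, so it suffices to repeat each round a bounded number of times and average.

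Third, limited tuning does not help. By a union bound, (a) survives with a smaller exponent if the protocol is chosen from $e^{\delta n/2}$ candidates with full knowledge of $W$.

## 4 Optimal regret and welfare of the games

We now evaluate (5) for $K=[-1,1]$. Fix $q\in[0,1]$, a number $\lambda$, and a step function $\gamma:[0,q]\to[0,\infty)$. Let $\Phi$ solve the Parisi equation
$$\partial_t\Phi+\tfrac12(1+\rho)^2\,\partial_x^2\Phi+\tfrac12\gamma(t)(\partial_x\Phi)^2=0,\qquad \Phi(q,x)=\max_{|m|\le1}\Big\{mx-\Psi(m)-\frac\lambda2m^2\Big\}.$$
On each step of $\gamma$ the solution is given by the Cole–Hopf formula. Define
$$\mathcal P_\rho(q)=\inf_{\gamma,\lambda}\Big\{\mathbb E\Phi(0,\theta)+\frac{\lambda q}2-\frac12\int_0^qt\gamma(t)\,dt\Big\},\qquad\theta\sim\mu. \tag{6}$$
As in [17], $\gamma$ need not be monotone. A martingale form of the classical Parisi formula appears in [20].

**Theorem 2 (Parisi formula).** *Let $K=[-1,1]$ and $\rho\in(-1,1]$. For every $q\in[0,1]$,*
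$$\max\{\mathrm{Wel}(\nu):\nu\in\mathcal O,\ \mathbb E_\nu M^2=q\}=\mathcal P_\rho(q).$$
*Hence $\mathrm{Wel}^*=\max_q\mathcal P_\rho(q)$. If $\rho=0$ and $Z$ is standard normal and independent of $\theta$, then*
$$\mathrm{Reg}^*=\min_{q\in[0,1]}\Big\{\mathbb E\Psi^*(\theta+\sqrt q\,Z)-\mathcal P_0(q)\Big\}. \tag{7}$$

The value (7) is positive whenever $\tau=0$ and $\mu\ne\delta_0$. Zero regret would force $q>0$ and $M=\mathrm{sign}(\theta+B_1)$. When a small variance $s$ of $B$ remains, the mean conditional variance of $M$ is then of order $\sqrt s$, which violates (2).

## 5 Reachability of mixed equilibria

For $\rho\ne0$ we do not reduce $\mathrm{Reg}^*$ to a scalar equation. Conditions (2)–(4) nevertheless decide whether mixing can survive at zero regret.

**Theorem 3 (Mixed equilibria are unreachable).** *Consider a LAG with any finite action set and $\tau=0$. Let $|\rho|<1$, and let $\mu$ have a density. Under every admissible law with zero regret, $M$ is almost surely pure and is the unique best response to $H$.*

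*Consequently, for each $\eta>0$ there is $\delta>0$ with the following property for large $n$. An active protocol with at most $\delta n$ queries has probability at most $e^{-\delta n}$ of producing a profile with regret at most $\delta$ in which $\eta n$ players are at distance at least $\eta$ from every pure strategy.*

The theorem covers games arbitrarily close to potential games. We do not determine for which $\rho\in(0,1)$ pure equilibria are reachable.

## 6 Example: the Sherrington–Kirkpatrick game

The game of [6] is (1) with $K=[-1,1]$, $\Psi=0$ and zero types. Let $P_{\rm alg}=\mathcal P_0(1)$. This is the infimum of $\Phi(0,0)-\frac12\int_0^1t\gamma\,dt$ with terminal condition $|x|$.

Over nondecreasing $\gamma$, the same infimum is the Parisi constant [21]
$$P_*=\lim_n\max_{m\in\{\pm1\}^n}\frac{m^\top Jm}{2n}\approx0.7632,$$
where $J$ is our matrix at $\rho=1$. Thus $P_{\rm alg}\le P_*$. Equality holds if the minimizer among nondecreasing $\gamma$ is strictly increasing [17]. A proof of that property is given in the recent preprint [22], and none of our theorems depends on it.

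**Corollary 4 (The cost of deliberating).** *In this game, for $\rho\in(-1,1]$, the best welfare that deliberation reaches is $(1+\rho)P_{\rm alg}$. The social optimum is $\sqrt{2(1+\rho)}\,P_*$. For $\rho=0$, the least regret reachable with pure profiles is $\sqrt{2/\pi}-P_{\rm alg}$.*

Deliberation therefore secures at most the fraction
$$\sqrt{(1+\rho)/2}$$
of the optimal welfare. With independent influences, pure profiles leave a regret of at least
$$\sqrt{2/\pi}-P_*\approx0.0347.$$
Given [22], passive rules approach both bounds. The first number quantifies the shortfall discussed in [6], for all learning rules at once. The second is the gap between the replica symmetric and the true ground state energy of the Sherrington–Kirkpatrick model.

---

# Supplementary Material

## A Reachable outcomes

We begin with the idea of the proof. The answers to orthonormal queries are independent Gaussian vectors plus an echo of earlier queries. The output is a linear combination of the queries. Its coefficients may depend on the entire transcript, but there are only $o(n)$ of them, so a union bound lets us treat them as fixed in advance. The coordinates of a random player then form an admissible system. In the other direction, we factor an admissible system into orthonormal queries, each of which can be formed before its answer is needed.

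Results labelled AA concern active protocols, and those labelled PA concern passive rules.

**Notation.** For $x,y\in\mathbb R^n$ put $\langle x,y\rangle=\frac1n\sum_ix_iy_i$. Orthonormality refers to this product. We use the same notation when $y$ has rows in $\mathbb R^d$, and set $\|y\|^2=\frac1n\sum_i|y_i|^2$. For coefficients $w_j\in\mathbb R^d$, write $|w|^2=\sum_j|w_j|^2$. Given vectors $e_j\in\mathbb R^n$, let $e(w)$ be the array with rows $\sum_je_{j,i}w_j$, and define $\xi(w)$ likewise.

A sequence $Y_n$ is *negligible* if for each $\eta>0$ there is $c>0$ such that $\mathbb P(|Y_n|>\eta)\le e^{-cn}$ for large $n$. A *full* matrix $\widetilde W$ is distributed as $W$ plus an independent diagonal with i.i.d. $\mathcal N(0,(1+\rho)/n)$ entries.

**Lemma AA1.** *Let $\widetilde W$ be full and independent of $\mathcal F_0$, and let $p=o(n)$. Let $e_1,\dots,e_p$ be orthonormal, with $e_j$ determined by $\mathcal F_0$ and $\widetilde We_1,\dots,\widetilde We_{j-1}$. On an enlarged space there are independent standard Gaussian vectors $\xi_1,\dots,\xi_p$, independent of $\mathcal F_0$, with two properties. Each $e_j$ is measurable for $\mathcal F_{j-1}=\sigma(\mathcal F_0,\xi_1,\dots,\xi_{j-1})$, and*
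$$\sup_{a\in\mathbb R^p,\ |a|\le1}\Big\|\widetilde We(a)-\xi(a)-\rho\sum_{l\le p}\langle\xi_l,e(a)\rangle e_l\Big\|$$
*is negligible.*

*Proof.* For deterministic vectors,
$$n\,\mathrm{Cov}\big(\langle x,\widetilde Wy\rangle,\langle x',\widetilde Wy'\rangle\big)=\langle x,x'\rangle\langle y,y'\rangle+\rho\langle x,y'\rangle\langle y,x'\rangle .$$
Put $\zeta_j=\widetilde We_j-\rho\sum_{l<j}\langle e_j,\widetilde We_l\rangle e_l$. For deterministic orthonormal queries, the formula shows that $\zeta_j$ is uncorrelated with $\widetilde We_l$ for $l<j$. It also gives
$$n\,\mathrm{Var}\langle x,\zeta_j\rangle=\|x\|^2+\rho\langle x,e_j\rangle^2-\rho^2\sum_{l<j}\langle x,e_l\rangle^2 .$$
Conditioning on an adaptive transcript is the same as conditioning on its linear equations with the queries held fixed. Given the past, $\zeta_j$ is therefore centered Gaussian with this covariance.

Using extra randomness if the covariance is singular, we can write
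$$\zeta_j=\xi_j+\sum_{l\le j}\kappa_{lj}g_{lj}e_l,\qquad g_{lj}=\langle e_l,\xi_j\rangle,$$
where $\xi_j$ is standard Gaussian and independent of the past. Here $\kappa_{jj}=\sqrt{1+\rho}-1$, and $\kappa_{lj}=\sqrt{1-\rho^2}-1$ for $l<j$. By induction $\widetilde We_j$ is $\mathcal F_j$-measurable.

Since $\widetilde We_l-\xi_l\in\mathrm{span}(e_1,\dots,e_l)$, we have $\langle e_j,\widetilde We_l\rangle=\langle e_j,\xi_l\rangle$ for $l<j$. Hence
$$\widetilde We_j-\xi_j-\rho\sum_{l\le p}\langle\xi_l,e_j\rangle e_l=\sum_{l\le j}\kappa_{lj}g_{lj}e_l-\rho\sum_{l\ge j}g_{jl}e_l .$$
The variables $g_{lj}$, $l\le j$, are i.i.d. $\mathcal N(0,1/n)$. Tested against two fixed unit vectors, the $p\times p$ coefficient matrix on the right gives a centered Gaussian of variance $O(1/n)$. A union bound over nets of size $e^{O(p)}$ shows that its operator norm is negligible. ∎

**Lemma AA2.** *Let $\xi_j$ and $\mathcal F_j$, $j\le p=o(n)$, be as above. Let $V_j\subset\mathbb R^n$ be $\mathcal F_j$-measurable subspaces of dimension at most $2p$. Fix $C$ and a bounded Lipschitz function $F$. Then*
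$$\sup_{j,u,w}\Big|\frac1n\sum_iF\big(\theta_i,u_i,\xi(w)_i\big)-\frac1n\sum_i\mathbb E_ZF(\theta_i,u_i,Z_w)\Big|$$
*is negligible. The supremum is over $0\le j\le p$, arrays $u$ with columns in $V_j$ and $\|u\|\le C$, and coefficients $w$ supported on $\{l>j\}$ with $|w|\le C$. The vector $Z_w$ has law $\mathcal N(0,\sum_lw_lw_l^\top)$.*

*Proof.* Condition on $\mathcal F_j$ and fix $u$ and $w$. The summands are independent and bounded, so Hoeffding's inequality applies. Except with exponentially small probability, $\|\xi(w)\|\le2|w|$ for all $w$. On that event the difference is Lipschitz in $(u,w)$, with a constant independent of $n$. A net of any fixed mesh has $e^{O(p)}$ points. Take a union bound over the net and over $j$. ∎

**Proposition AA3.** *Along a sequence of values of $n$, take active protocols with $k=o(n)$ queries and events $\Omega_n$ of probability $e^{-o(n)}$. One can choose a realization in each $\Omega_n$ so that the outcomes have a limit point in $\mathcal O$.*

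*Proof.* **Restoring the diagonal.** Split the players into $s$ nearly equal groups, where $s\to\infty$ and $s(k+1)=o(n)$. Form a full matrix $\widetilde W$ by keeping the entries of $W$ between different groups and drawing the diagonal blocks afresh. A net argument in each block shows that $\|W-\widetilde W\|_{op}$ is negligible.

Put the diagonal blocks of $W$ and the seed of the protocol in $\mathcal F_0$. This is independent of $\widetilde W$. Each $Wv$ can now be computed from $s$ products with $\widetilde W$, by applying it to the restriction of $v$ to each group.

Append the $r$ columns of $m$ as further queries. Orthonormalize the queries in order, replacing any redundant query by a new direction. We obtain $e_1,\dots,e_p$ with $p=o(n)$ and $m=e(a)$. Put $b_j=\langle\xi_j,m\rangle$. By Lemma AA1,
$$\|h-\theta-\xi(a)-\rho\, e(b)\|\quad\text{is negligible.} \tag{8}$$
We have $|a|=\|m\|$. Except with exponentially small probability, also $|b|^2\le\|m\|\,\|\xi(b)\|\le2\|m\||b|$. So $|c|$ is bounded, where $c_j=(a_j,b_j)\in\mathbb R^{2r}$.

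**Making the steps small.** Choose $L\to\infty$ with $pL=o(n)$. Using fresh randomness, write $\xi_j=L^{-1/2}\sum_{l\le L}\xi_{j,l}$ with independent standard Gaussian vectors $\xi_{j,l}$. Order these lexicographically, and give $\xi_{j,l}$ the coefficient $c_j/\sqrt L$.

Lemma AA2 applies to the refined sequence. The subspace at index $(j,l)$ is spanned by $e_1,\dots,e_j$ and the Gaussian vectors up to that index. The bridges $L^{-1/2}\sum_{l'\le l}\xi_{j,l'}-\frac lL\xi_j$ are independent of $m$. A Gaussian tail bound therefore shows that
$$\max_{j,l}\Big|L^{-1/2}\sum_{l'\le l}\langle\xi_{j,l'},m\rangle-\frac lLb_j\Big|\quad\text{is negligible.} \tag{9}$$

**Choosing realizations.** Consider (8), (9), and Lemma AA2 for all integers $C$ and a countable convergence-determining family of functions $F$ in each dimension. Any finite number of these errors are below a fixed tolerance outside an event of probability $e^{-c'n}$, with $c'>0$. For large $n$ this is less than $\mathbb P(\Omega_n)$. A diagonal choice gives realizations in $\Omega_n$ along which all the errors tend to zero and $\|\xi(w)\|\le2|w|$ holds for the refined sequence. Fix these realizations.

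**Passing to the limit.** For rational $t\in(0,1)$, cut the refined sequence at the first index $(j,l)$ where the sum of squared coefficients reaches $t|c|^2$. Cut before the first index for $t=0$, and at the last index for $t=1$. Define:

- $G^n_t$, the sum up to the cut of the Gaussian vectors times their coefficients;
- $\Sigma_n(t)$, the sum up to the cut of the outer products of the coefficients;
- $Y^n_t=e(c_{\le j})$, with $Y^n_0=0$.

Then $\mathrm{tr}\,\Sigma_n(t)=t|c|^2+O(1/L)$. The array $Y_1^n=(m,e(b))$ has empirical second moment matrix $\Sigma_n(1)$. That of $Y^n_1-Y^n_t$ is at most $\Sigma_n(1)-\Sigma_n(t)$.

All these arrays have bounded norms. Along a subsequence, $\Sigma_n(t)\to\Sigma(t)$ for all rational $t$, and all finite joint empirical laws converge. Kolmogorov's theorem gives limit variables $\theta,G_t,Y_t$. Write $G=(B,X)$ and $N=(M,R)=Y_1$.

By Lemma AA2, for $t<t'$ the increment $G_{t'}-G_t$ has law $\mathcal N(0,\Sigma(t')-\Sigma(t))$ and is independent of $\sigma(\theta,G_u,Y_u:u\le t)$. The path $\Sigma$ is nondecreasing with linear trace, so it is Lipschitz. Thus $G$ extends to a Gaussian driver for the right-continuous completion $(\mathcal G_t)$ of this filtration.

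Since $Y_t$ is $\mathcal G_t$-measurable, Fatou's lemma gives
$$\mathbb E\,\mathrm{Cov}(N\mid\mathcal G_t)\preceq\mathbb E(N-Y_t)(N-Y_t)^\top\preceq\Sigma(1)-\Sigma(t).$$
This is (2) for rational $t$, and approximation from below gives it for all $t$. Fatou's lemma also gives the inequality in (3). The equality in (3) holds because $m$ is bounded.

By the definition of $b$ and by (9), $\frac1n\sum_im_i(G^n_{t})_i^\top$ differs by $o(1)$ from the last $r$ rows of $\Sigma_n(t)$. Uniform integrability yields $\mathbb E MG_t^\top=\mathbb EX_tG_t^\top=\mathbb EX_1G_t^\top$. By continuity, (4) holds for all $t$. Finally, (8) identifies the limiting outcome as the law of $(\theta,M,\theta+B_1+\rho R)$. ∎

We turn to passive rules. A *scheme* consists of a filtration $\mathcal F_0\subset\dots\subset\mathcal F_k$ together with:

- an $\mathcal F_0$-measurable $\theta\sim\mu$;
- standard normal variables $Z_j$, each $\mathcal F_j$-measurable and independent of $\mathcal F_{j-1}$;
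- real variables $E_j$ that are orthonormal in $L^2$, with $E_j$ measurable for $\mathcal F_{j-1}$.

**Lemma PA1.** *Take a scheme, a $K$-valued variable $M$ on the same space, and $a_1,\dots,a_k\in\mathbb R^r$. Put*
$$b_j=\mathbb E[MZ_j],\qquad H=\theta+\sum_ja_jZ_j+\rho\sum_jb_jE_j,\qquad\Delta=\Big\|M-\sum_ja_jE_j\Big\|_{L^2}.$$
*For every $\varepsilon>0$ there is a passive rule whose outcome is within $4\Delta+\varepsilon$ of the law of $(\theta,M,H)$, with probability tending to one.*

*Proof.* Sample the variables in order from their conditional laws. This lets us assume that
$$E_j=f_j(\theta,\omega,Z_1,\dots,Z_{j-1}),\qquad M=f(\theta,\omega,Z_1,\dots,Z_k),$$
where $\omega$ is uniform on a cube and $\theta,\omega,Z$ are independent.

Approximate the $f_j$ in $L^2$ by bounded Lipschitz functions, and restore orthonormality by Gram–Schmidt. This preserves the order of dependence. Approximate $f$ by a Lipschitz function with values in $K$. These changes have an arbitrarily small effect on $\Delta$ and on the target law.

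Player $i$ draws $\omega_i$, and in round $j$ computes
$$v_{j,i}=f_j(\theta_i,\omega_i,x_{1,i},\dots,x_{j-1,i}),\qquad x_{j,i}=(Wv_j)_i-\rho\sum_{l<j}\mathbb E[Z_lE_j]\,v_{l,i}.$$
To obtain $(Wv_j)_i$, every player plays $v_{j,i}$ times a fixed short vector. This is a strategy in $K$ because $f_j$ is bounded. The final strategy is $m_i=f(\theta_i,\omega_i,x_{1,i},\dots,x_{k,i})$.

The rule is Lipschitz, and the diagonal of a full matrix has operator norm $o(1)$ in probability. We may therefore replace $W$ by a full matrix. Apply Lemma AA1 to the orthonormalized queries $e_j$. In what follows, $o(1)$ refers to convergence in probability in the norm $\|\cdot\|$.

Suppose that $x_l=\xi_l+o(1)$ for $l<j$. Then $v_j=f_j(\theta,\omega,\xi_1,\dots,\xi_{j-1})+o(1)$. The law of large numbers gives $\langle v_l,v_j\rangle\to\mathbf 1_{l=j}$ for $l\le j$, so $e_j=v_j+o(1)$. It also gives $\langle\xi_l,v_j\rangle\to\mathbb E[Z_lE_j]$, which is zero for $l\ge j$. Lemma AA1 now yields $x_j=\xi_j+o(1)$, completing the induction.

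It follows that
$$Wv(a)=\xi(a)+\rho\,v(\tilde b)+o(1),\qquad\tilde b_l=\mathbb E\Big[Z_l\sum_ja_jE_j\Big].$$
Bessel's inequality gives $|b-\tilde b|\le\Delta$. Also $\|W(m-v(a))\|\le3\Delta+o(1)$. Hence $h$ is within $4\Delta+o(1)$ of $\theta+\xi(a)+\rho\,v(b)$. The joint empirical law of this array with $(\theta,m)$ tends to the target. ∎

**Lemma PA2.** *Let $G$ be a Gaussian driver in $\mathbb R^d$, let $\theta\sim\mu$ be $\mathcal G_0$-measurable, and let $N\in L^2(\mathbb R^d)$. Denote the first $r$ coordinates of $G$ and $N$ by $B$ and $M$, and assume $M\in K$. Suppose that for some $\delta\in(0,1)$ and all $t$,*
$$\mathbb E\,\mathrm{Cov}(N\mid\mathcal G_t)\preceq\mathrm{Cov}(G_1-G_t)+\delta I,\qquad\mathbb ENN^\top\preceq\mathrm{Cov}(G_1)+\delta I,\qquad\mathbb E|B_1|^2\le\mathbb E|M|^2+\delta .$$
*Then there are a scheme and vectors $c_j\in\mathbb R^d$, with first $r$ coordinates $a_j$, such that:*

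1. *each $Z_j$ is a linear function of an increment of $G$, and $G_1=\sum_jc_jZ_j$;*
2. *$N-\sum_jc_jE_j$ is the sum of a term of $L^2$ norm $O(\sqrt\delta)$ and a term that vanishes with probability at least $1-\delta$;*
3. *$\|M-\sum_ja_jE_j\|_{L^2}=O(\delta^{1/4})$.*

*The constants depend only on $d$ and $K$.*

*Proof.* Choose $0=t_0<\dots<t_L=1$ so that each increment $G_{t_\ell}-G_{t_{\ell-1}}$ has covariance at most $\delta I$. Write that increment as $\sum_{j\in I_\ell}c_jZ_j$, where the $Z_j$ are independent standard normals that are linear functions of it. Add an auxiliary block $I_{L+1}$ whose $d$ coefficients are $\sqrt{2\delta}$ times the standard basis vectors. Let $\mathcal I$ be the union of all the blocks.

Put $\mathcal H_0=0$, $\mathcal H_\ell=L^2(\mathcal G_{t_{\ell-1}})$ for $1\le\ell\le L$, and $\mathcal H_{L+1}=L^2$. Let $P_\ell$ be the projection on $\mathcal H_\ell$. Let $Q_\ell$ be the projection of $\mathbb R^{\mathcal I}$ on the blocks numbered $\ell$ or higher. For $v\in\mathbb R^d$ put $Cv=(c_j\cdot v)_{j\in\mathcal I}$. The hypotheses give
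$$\|(1-P_{\ell-1})(v\cdot N)\|_{L^2}\le|Q_\ell Cv|,\qquad1\le\ell\le L+1. \tag{10}$$

The next step is a finite case of interpolation in nest algebras [23]. Starting from $T_{L+2}=0$, we construct contractions $T_\ell:\mathbb R^{\mathcal I}\to\mathcal H_{\ell-1}^\perp$ with three properties:

- $T_\ell=T_\ell Q_\ell$;
- $T_\ell$ maps each block $\ell'$ into $\mathcal H_{\ell'}$;
- $T_\ell Cv=(1-P_{\ell-1})(v\cdot N)$ for all $v$.

Given $T_{\ell+1}$, let $S=(Q_\ell-T_{\ell+1}^*T_{\ell+1})^{1/2}$. By (10),
$$|SCv|^2=|Q_\ell Cv|^2-\|(1-P_\ell)(v\cdot N)\|_{L^2}^2\ge\|(P_\ell-P_{\ell-1})(v\cdot N)\|_{L^2}^2 .$$
So some contraction $S'$ into $\mathcal H_\ell\ominus\mathcal H_{\ell-1}$ sends $SCv$ to $(P_\ell-P_{\ell-1})(v\cdot N)$ for all $v$. Set $T_\ell=T_{\ell+1}+S'S$. The two summands have orthogonal ranges, so $T_\ell$ is a contraction, and it has the three properties.

Let $Y_j$ be the image under $T_1$ of the $j$th basis vector. Then $N=\sum_{j\in\mathcal I}c_jY_j$, and $Y_j$ is $\mathcal G_{t_{\ell-1}}$-measurable for $j\in I_\ell$, $\ell\le L$. Discard the auxiliary block. This changes the sum by at most $\sqrt{2d\delta}$ in $L^2$.

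The Gram matrix $\Lambda$ of the remaining $Y_j$ satisfies $\Lambda\preceq I$. Take a centered vector $D$ with covariance $I-\Lambda$ that is independent of everything else and vanishes with probability at least $1-\delta$. The variables $E_j=Y_j+D_j$ are orthonormal. For $j\in I_\ell$, let $\mathcal F_{j-1}$ be generated by $D$, $\mathcal G_{t_{\ell-1}}$ and $Z_1,\dots,Z_{j-1}$. Let the last $\sigma$-field contain everything. This gives a scheme with properties 1 and 2. Property 3 follows from
$$\Big\|\sum_ja_jD_j\Big\|_{L^2}^2=\mathbb E|B_1|^2-\Big\|\sum_ja_jY_j\Big\|_{L^2}^2\le\delta+2\|M\|_{L^2}\sqrt{2d\delta}.\qquad∎$$

**Proof of Theorem 1.** Suppose that (a) fails for some $\varepsilon$. Along a subsequence there are then protocols with $o(n)$ queries for which $\{d_{BL}(\nu_m,\mathcal O)>\varepsilon\}$ has probability $e^{-o(n)}$. This contradicts Proposition AA3.

For (b), apply Lemma PA2 to an admissible system with a small $\delta$. The last $r$ coordinates of $c_j$ are $\mathbb E[X_1Z_j]$. By (4) they equal $\mathbb E[MZ_j]=b_j$. Hence $\sum_jb_jE_j\to R$ in probability as $\delta\to0$, while $\sum_ja_jZ_j=B_1$ and $\Delta\to0$. Lemma PA1 gives the rule.

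Conditions (3) and (4) imply $\mathbb E|R|^2\le\mathbb E|X_1|^2\le\mathbb E|M|^2$. So the laws in $\mathcal O$ have uniformly bounded second moments, and $\mathcal O$ is tight. Let $\nu$ lie in its closure. By (b) and a diagonal choice, there are protocols with $o(n)$ queries whose outcomes tend to $\nu$ in probability. Apply Proposition AA3 to the events $\{d_{BL}(\nu_m,\nu)\le\varepsilon_n\}$, with $\varepsilon_n\to0$ slowly. It gives $\nu\in\mathcal O$. ∎

## B The Parisi formula

The function $\gamma$ will appear as the Lagrange multiplier of the causality condition (2).

**Proof of Theorem 2.** Put $\beta=1+\rho>0$. For $q=0$ both sides equal $-\Psi(0)$, so fix $q>0$. A *system* consists of a filtration $(\mathcal G_t)_{t\le q}$, a Brownian motion $B$ for it, a $\mathcal G_0$-measurable $\theta\sim\mu$, and a $\mathcal G_q$-measurable $M\in[-1,1]$. Write $M_t=\mathbb E[M\mid\mathcal G_t]$, and define
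$$\mathcal J=\mathbb E[M(\theta+\beta B_q)-\Psi(M)],\qquad\mathcal L=\mathcal J+\frac\lambda2(q-\mathbb EM^2)+\frac12\int_0^q\gamma(t)(\mathbb EM_t^2-t)\,dt .$$

**The Lagrangian.** We claim that the supremum of $\mathcal L$ over systems is the expression in braces in (6). We have $\frac12\mathbb EM_t^2=\max\mathbb E[\alpha_tM-\frac12\alpha_t^2]$, where $\alpha_t\in[-1,1]$ is $\mathcal G_t$-measurable. Insert this and maximize over $M$ pointwise. With $Y_t=\theta+\beta B_t+\int_0^t\gamma\alpha\,ds$, we get
$$\sup_M\mathcal L=\sup_\alpha\mathbb E\Big[\Phi(q,Y_q)-\frac12\int_0^q\gamma\alpha_t^2\,dt\Big]+\frac{\lambda q}2-\frac12\int_0^qt\gamma\,dt .$$
This is the control problem of [24]. For $t<q$, the function $\Phi$ is smooth in $x$ and satisfies $|\partial_x\Phi|\le1$. By Itô's formula, the expectation above equals
$$\mathbb E\Phi(0,\theta)-\frac12\mathbb E\int_0^q\gamma(t)\big(\alpha_t-\partial_x\Phi(t,Y_t)\big)^2dt .$$
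The feedback $\alpha_t=\partial_x\Phi(t,Y_t)$ attains the maximum, which proves the claim.

**Upper bound.** Take an admissible law with $\mathbb EM^2=q$. By (3), the positive semidefinite matrix $\mathrm{Cov}(G_1)-\mathbb ENN^\top$ has first diagonal entry zero. Its off-diagonal entry therefore vanishes. Together with (4), this gives $\mathbb EMR=\mathbb EB_1X_1=\mathbb EMB_1$.

Reparametrize time by the variance of $B$. We obtain a system with $\mathrm{Wel}=\mathcal J$. By (2) it satisfies $\mathbb EM_t^2\ge t$. Hence $\mathcal J\le\mathcal L$ for all $\gamma$ and $\lambda$, and $\mathrm{Wel}\le\mathcal P_\rho(q)$.

**Lower bound.** Fix a small $\delta>0$. Divide $[0,q]$ into equal intervals $I_1,\dots,I_L$ of length at most $\delta$. To each system associate the vector
$$\Big(\mathcal J,\ \ q-\mathbb EM^2,\ \ \Big(\frac1{|I_\ell|}\int_{I_\ell}(\mathbb EM_t^2-t)\,dt\Big)_{\ell\le L}\Big).$$
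These vectors form a bounded set. It is convex, since two systems can be mixed by a coin included in $\mathcal G_0$. Also $\mathcal P_\rho(q)>-\infty$, because the constant $M=\sqrt q$ has $\mathcal L\ge\mathcal J$.

Apply the minimax theorem to the closure of this set, with $\lambda\in\mathbb R$ and with $\gamma\ge0$ constant on each $I_\ell$. It gives a point of the closure whose first coordinate is at least $\mathcal P_\rho(q)$, whose second is zero, and whose others are nonnegative. Take a system within $\delta$ of this point in every coordinate.

Since $\mathbb EM_t^2$ is nondecreasing, comparison with the preceding interval gives $\mathbb EM_t^2\ge t-3\delta$ for all $t$. Thus $\mathbb E\,\mathrm{Var}(M\mid\mathcal G_t)\le q-t+4\delta$. After rescaling time to $[0,1]$, Lemma PA2 applies with $N=M$, $G=B$ and tolerance $4\delta$.

In the resulting scheme, the sequence $(\mathbb E[ME_j])_j$ is within $O(\delta^{1/4})$ of $a$ in Euclidean norm. Moreover $|b|\le1$ and $\sum_ja_jb_j=\mathbb E[MB_q]$. The variable $H$ of Lemma PA1 therefore satisfies
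$$\mathbb E[MH-\Psi(M)]=\mathcal J+O(\delta^{1/4}).$$
By Lemma PA1 and Theorem 1(a), there are admissible laws with $\mathbb EM^2$ arbitrarily close to $q$ and welfare at least $\mathcal P_\rho(q)-o(1)$. Compactness of $\mathcal O$ gives the first assertion.

If $\rho=0$, then $H=\theta+B_1$ has the law of $\theta+\sqrt qZ$. Hence $\mathrm{Reg}=\mathbb E\Psi^*(\theta+\sqrt qZ)-\mathrm{Wel}$, and (7) follows. ∎

**Proof of Corollary 4.** For $q=1$ and $\Psi=0$ we have $\Phi(1,x)+\lambda/2\ge|x|$, with equality at $\lambda=0$. The solution is monotone in its terminal condition and commutes with adding constants. So $\lambda=0$ is optimal. Rescaling $x$, $\Phi$ and $\gamma$ by $1+\rho$ gives $\mathcal P_\rho(1)=(1+\rho)P_{\rm alg}$.

Since $w_{ii}=0$, sampling pure actions independently from a mixed profile preserves the expected welfare. The best welfare is therefore attained at $q=1$.

The symmetric part of $W$ is distributed as $\sqrt{(1+\rho)/2}\,J$. This gives the social optimum $\sqrt{2(1+\rho)}\,P_*$. For $\rho=0$ and $q=1$, the regret is $\mathbb E|Z|-\mathrm{Wel}$. Its minimum is $\sqrt{2/\pi}-P_{\rm alg}$. ∎

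## C Mixed equilibria

A player who mixes must remain indifferent, so the echo $\rho R$ has to cancel the last increments of $B$. We show that it can cancel at most a fraction $|\rho|$ of them.

**Proof of Theorem 3.** Take an admissible system with zero regret, and put $H=\theta+B_1+\rho R$. Let $\mathcal D$ be the set of differences $d$ of distinct vertices of $K$ for which $\mathbb P(d\cdot H=0)>0$. It suffices to show that $\mathcal D$ is empty. Suppose instead that $V=\mathrm{span}\,\mathcal D\ne0$.

**Reduction to $V$.** Let $T=\mathrm{span}\{d\in\mathcal D:d\cdot H=0\}$. This random subspace takes finitely many values, and those of positive probability span $V$. We have $H\perp T$. Since $M$ is a best response, almost surely $M$ lies in a translate of $T$ by a vertex.

Replace $\theta,M,R,B,X,H$ by their projections on $V$. Conditions (2)–(4) persist, because (3) implies $\mathbb EMM^\top=\mathrm{Cov}(B_1)$. The subspace $T$ is still a function of $H$, and $M$ still lies in one of finitely many translates of $T$.

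If $B_1=0$, then (3) and (4) give $M=X_1=R=0$. Then $H=\theta$ has a density, which contradicts $\mathcal D\ne\emptyset$. So the first time $t_0$ at which $\mathrm{Cov}(B_1-B_t)=0$ is positive.

For $t<t_0$ write $\widehat Y=Y-\mathbb E[Y\mid\mathcal G_t]$, with $\widehat B=B_1-B_t$ and $\widehat X=X_1-X_t$. By (4),
$$\mathbb E\widehat M\widehat X^\top=\mathbb E\widehat X\widehat X^\top. \tag{11}$$
Together with (2), this gives $\|\widehat R\|_{L^2}\le\|\widehat X\|_{L^2}\le\|\widehat M\|_{L^2}\le\|\widehat B\|_{L^2}$. The last norm tends to zero as $t\uparrow t_0$. So $(M,H)$ is $\mathcal G_{t_0-}$-measurable. All limits below are taken as $t\uparrow t_0$.

**A change of metric.** Maximize $\mathbb E\log\det(c|_T)-\frac12\mathrm{tr}\,c^2$ over positive semidefinite $c$ on $V$. Here $c|_T$ is the compression of $c$ to $T$, with determinant one if $T=0$. The objective is upper semicontinuous and tends to $-\infty$ at infinity, so a maximizer exists.

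Extend $(c|_T)^{-1}$ by zero on $T^\perp$. Optimality in positive semidefinite directions gives $c\succeq\mathbb E(c|_T)^{-1}$. The right side is positive definite because the values of $T$ span $V$. Hence $c$ is an interior maximizer, and $c=\mathbb E(c|_T)^{-1}$.

The matrix $\Pi=c^{1/2}(c|_T)^{-1}c^{1/2}$ is the orthogonal projection on $c^{1/2}T$. It satisfies
$$\mathbb E\Pi=c^2,\qquad\Pi c^{-1/2}H=0 .$$
Both $\Pi$ and $(I-\Pi)c^{1/2}M$ are constant on the cells of a finite $\mathcal G_{t_0-}$-measurable partition.

**Localization.** Let $Z_t$ be centered Gaussian and independent of $\mathcal G_t$, with bounded covariance. Since $\mathbb E[\Pi\mid\mathcal G_t]\to\Pi$ in $L^2$,
$$\mathbb E|\Pi Z_t|^2=\mathbb E|cZ_t|^2+o(1). \tag{12}$$
Suppose also that $Y_t$ is bounded in $L^2$, and that on each cell $S$ it agrees with some $\mathcal G_t$-measurable variable $g$. Then
$$\mathbb E[Y_t\cdot Z_t]\to0. \tag{13}$$
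To see this, fix $C$. The contribution of $S\cap\{|g|\le C\}$ equals
$$\mathbb E\big[(\mathbf 1_S-\mathbb P(S\mid\mathcal G_t))\,\mathbf 1_{|g|\le C}\;g\cdot Z_t\big],$$
which tends to zero by martingale convergence. The remainder is at most $\|Y_t\|_{L^2}\|Z_t\|_{L^4}\,\mathbb P(|Y_t|>C)^{1/4}=O(C^{-1/2})$. Letting $C\to\infty$ proves (13).

**Two estimates.** Put $v=\|c^{1/2}\widehat B\|_{L^2}>0$ and $w=\|c^{-1/2}\widehat X\|_{L^2}$. By (2), $\|c^{1/2}\widehat M\|_{L^2}\le v$ and $\|c^{-1/2}\widehat R\|_{L^2}\le w$.

When $w>0$, apply (13) to $Y_t=(I-\Pi)c^{1/2}\widehat M/v$ and $Z_t=c^{-3/2}\widehat X/w$. With (11) and (12), we get
$$w^2=\mathbb E\big[c^{1/2}\widehat M\cdot c^{-3/2}\widehat X\big]=\mathbb E\big[c^{1/2}\widehat M\cdot\Pi c^{-3/2}\widehat X\big]+o(vw)\le(1+o(1))\,vw .$$
So $w\le(1+o(1))v$ in all cases.

Next apply (13) to $Y_t=\Pi c^{-1/2}\widehat H/v$ and $Z_t=c^{-1/2}\widehat B/v$. Since $\widehat H=\widehat B+\rho\widehat R$, (12) gives
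$$o(v^2)=\mathbb E|\Pi c^{-1/2}\widehat B|^2+\rho\,\mathbb E\big[c^{-1/2}\widehat R\cdot\Pi c^{-1/2}\widehat B\big]\ge(1-|\rho|-o(1))\,v^2 .$$
This contradicts $|\rho|<1$. Hence $\mathcal D$ is empty, and the first assertion follows.

If the second assertion failed, Proposition AA3 would give an admissible limit of outcomes whose regrets tend to zero. By Fatou's lemma the limit has zero regret. By the portmanteau theorem, its $M$ is at distance at least $\eta$ from every vertex with probability at least $\eta$. This contradicts the first assertion. ∎
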